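# A Sharp Threshold for Byzantine-Resilient Federated Subspace Estimation in Spiked Gaussian Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much data Byzantine-resilient federated principal components analysis (PCA) needs in high-dimensional spiked Gaussian models. Let $\beta$ be the signal-to-noise ratio of all $L$ nodes together, scaled so that the attack-free threshold is $\beta=1$. We show that a fraction $\tau\in(0,1)$ of Byzantine nodes moves the threshold to $(1-\tau)^2\beta=1$, in two senses.

First, fix the rank and $L$, let the dimension $n$ grow, and let the attackers know everything. Above the threshold, the center can output a subspace of dimension polynomial in $L$ that contains, to any fixed accuracy, the PCA estimate from the pooled good data. Below it, constant overlap with the weakest principal direction requires dimension exponential in $L$.

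Second, consider a rank-one signal in additive Gaussian noise, with $L\to\infty$ and $L=o(n)$. Let the attackers see all the good data but have no other information about the signal. A single vector with non-vanishing expected overlap can then be found above the threshold, and not below it.

Both estimators enumerate subsets of nodes, so neither is efficient for large $L$.

## I. INTRODUCTION

The reason to federate PCA is that many nodes together can find a subspace that none of them can find alone. Without attacks, the point at which this becomes possible is known exactly. Given $q$ Gaussian samples in $\mathbb R^n$, a direction with excess variance $\theta$ can be estimated once $q\theta^2/n>1$. This is the Baik–Ben Arous–Péché (BBP) transition [4].

This work asks where the transition lies when a fraction $\tau$ of the nodes is Byzantine. There are two natural guesses. An oracle that knows the good nodes can use $(1-\tau)q$ samples. The usual rule that each fault costs two nodes suggests $(1-2\tau)q$. We show that the answer is $(1-\tau)^2q$.

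### A. Existing Work

*1) Resilient federated PCA:* Singh and Vaswani [1] introduced Subspace Median, which applies the geometric median to the nodes' projection matrices, and compared it with the covariance median of [3]. Charisopoulos and Damle [2] align and filter the local estimates. These methods need each good node to be accurate by itself. The median-of-means variant in [1] needs the same of groups of about $1/\tau$ nodes. At fixed $\tau$, all these sample bounds grow linearly with $L$.

*2) Sharp thresholds:* The attack-free transition is well understood [4]–[9]. Ding, d'Orsi, Hua and Steurer [10] reach the analogous threshold in block models and $\mathbb Z_2$ synchronization when rows and columns are corrupted; see also [11]. The fraction they tolerate shrinks with the distance to the threshold. Moitra, Perry and Wein [12] show that a monotone adversary strictly moves the block model threshold. We know of no earlier exact threshold for a given fraction of Byzantine nodes.

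*3) Untrusted data:* Our setting is a case of learning from untrusted batches [13]. Outputting several candidates is the idea of list-decodable learning [14]. Hiding a planted structure among overlapping decoys was used for cliques in [15].

### B. Contributions

Theorem 3.3 bounds the output dimension needed against omniscient attacks from both sides, by the sizes of constant-weight codes. These sizes jump from bounded to exponential at the Johnson bound, which gives the threshold (Corollary 3.4). The transition is abrupt: just above it, polynomial dimension already gives the oracle's accuracy.

Theorem 4.3 removes the dependence on $L$ in the rank-one additive model. For attackers without side information, it shows that $(1-\tau)^2\beta=1$ is the threshold for weak recovery in the usual sense.

### C. Novelty of the algorithmic and proof techniques

Near the threshold all correlations are small, and small correlation is not transitive. The triangle inequality behind median methods therefore gives nothing. We replace it with power iterations over the unknown good part of a candidate set. To remove the dependence on $L$, we prove that the eigenvectors of many plausible sets cannot be nearly orthogonal (Lemma 4.2).

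The converse plants many signals on overlapping sets of nodes. The decoys leave a trace in the signed cycle counts studied in [17], [18]. We cancel this trace on all the sets at once, by tilting the noise with an inclusion–exclusion weight.

### D. Organization

Sec. II defines the problem. Sec. III treats omniscient attacks, and Sec. IV treats weak recovery. Proofs are in Sec. V. We conclude in Sec. VI.

## II. PROBLEM SET-UP, NOTATION, AND PRELIMINARIES

### A. Problem set-up

The unknown is an $n\times r$ matrix $U^*=[u_1^*,\dots,u_r^*]$ with orthonormal columns. The rank $r$ and $\Theta=\mathrm{diag}(\theta_1\ge\dots\ge\theta_r>0)$ are fixed and known, and $n\to\infty$. When $r=1$ we write $u^*$ and $\theta$. The good nodes hold independent data from one of two models.

- **Model P (PCA).** Node $\ell$ holds $D_\ell$, with $\tilde q=q/L$ i.i.d. columns from $\mathcal N(0,I+U^*\Theta U^{*\top})$. It forms $\Phi_\ell=D_\ell D_\ell^\top/\tilde q$. Here $q/n\to\gamma\in(0,\infty)$.
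- **Model A (additive noise).** Here $r=1$ and $\Phi_\ell=\theta u^*u^{*\top}+\sqrt L\,G_\ell$. Each $G_\ell$ is a GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. We set $\gamma=1$.

In both models $\beta:=\gamma\theta_r^2$.

**Assumption 1.** Fix $\tau\in(0,1)$ and put $\alpha=1-\tau$. The set $\mathcal J$ of good nodes is unknown, does not change, and has at least $\alpha L$ members.

The other nodes collude and send arbitrary messages. An *omniscient* attack may depend on the algorithm, all data, all past messages, and $U^*$. A *data-driven* attack depends on $U^*$ only through the good nodes' data. The center may randomize its output after the last message.

### B. Notation

For $S\subseteq[L]$, let $\mu(S)=\#S/L$. For $b,b'\in\mathbb R^L$, let $\langle b,b'\rangle=\frac1L\sum_\ell b_\ell b'_\ell$, with norm $|b|$. These extend to tensors. Products such as $bb'$ are entrywise.

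Put $\Phi(b)=\frac1L\sum_\ell b_\ell\Phi_\ell$ and $\Phi_S=\Phi(1_S)$. Let $U_S$ hold the top $r$ singular vectors of $\Phi_S$, so that $U_{\mathcal J}$ is the oracle's estimate.

For matrices with orthonormal columns, $\mathrm{SD}(U,V)=\|(I-UU^\top)V\|$ in operator norm. If both have $r$ columns, $\omega(U,V)=\sigma_r(U^\top V)$ is the cosine of their largest principal angle. It is 1-Lipschitz in each argument with respect to SD. Limits of random quantities are in probability.

### C. Preliminaries

**Claim 2.1** ([5]–[7]).

1. In Model P, let $S\subseteq\mathcal J$ and $\mu(S)\to a>1/\beta$. For $j\le r$, the $j$th eigenvalue of $\Phi_S$ has a limit determined by $a,\gamma,\theta_j$. This exceeds the limit of the $(r+1)$th eigenvalue, which is the limiting norm for pure noise. Also $U^{*\top}U_S=\mathrm{diag}(\rho_j(a))\,O+o(1)$, where $O$ is orthogonal and commutes with $\Theta$, and
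$$\rho_j^2(a)=\frac{1-1/(a\gamma\theta_j^2)}{1+1/(a\gamma\theta_j)}.$$
All these limits are continuous in $a$.
2. Let $G$ be GOE, $\|u\|=1$ and $s>\sigma$. Then $suu^\top+\sigma G$ has one outlier, at $s+\sigma^2/s+o(1)$. Its other eigenvalues have modulus at most $2\sigma+o(1)$. The outlier's eigenvector has squared overlap $1-\sigma^2/s^2+o(1)$ with $u$. If finitely many strictly weaker orthogonal spikes are added, the top eigenvalue keeps its limit and its eigenvector is asymptotically orthogonal to them.
3. For any $s,\sigma>0$, the overlaps of $u$ with the non-outlier eigenvectors of $suu^\top+\sigma G$ are uniformly $o(1)$. There is no outlier if $s\le\sigma$.

Part 3 holds because the limiting spectral measure of $u$ has no atom in the bulk. In Model A, put $\rho_1^2(a)=1-1/(a\beta)$.

Let $h=\lceil\alpha L\rceil$. Let $\mathsf A(a)$ be the largest size of a family of $h$-subsets of $[L]$ whose pairwise intersections have $\mu<a$. This is the size of an optimal constant-weight code.

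**Claim 2.2** (Johnson [16] and Gilbert bounds). If $a<\alpha^2$, then $\mathsf A(a)\le1/(\alpha^2-a)$. If $a>\alpha^2$, then $\mathsf A(a)\ge e^{L/C}$ for large $L$, with $C=C(a,\alpha)$.

The first bound is Cauchy–Schwarz applied to the sum of the indicators. The second follows from greedy selection and the hypergeometric tail bound.

## III. RESILIENT FEDERATED SUBSPACE ESTIMATION AND PCA

### A. Proposed solution: Subspace Packing

The center picks self-consistent sets of nodes with small pairwise intersections. One of them must share many nodes with $\mathcal J$. Power iterations on the shared nodes, and then on $\mathcal J$, would lead from its estimate to $U_{\mathcal J}$. The center knows neither set. However, the result lies in the span of short products of the $\Phi_\ell$ applied to that estimate, and there are only polynomially many such products.

**Algorithm 1: Subspace Packing.** Parameters $a\le\alpha$, $c$, $k$, $T_{pow}$.

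1. For each $S$ with $\mu(S)\ge a$, run $T_{pow}$ steps of the federated power method on the nodes of $S$, from a Gaussian start. Call the orthonormalized result $\hat U_S$.
2. Call $A$ *consistent* if $\mu(A)\ge\alpha$ and $\omega(\hat U_A,\hat U_S)\ge2c$ for all $S\subseteq A$ with $\mu(S)\ge a$.
3. Choose a maximal family $\mathcal F$ of consistent sets whose pairwise intersections have $\mu<a$.
4. For each $A\in\mathcal F$ and $(\ell_1,\dots,\ell_k)\in[L]^k$, request $\Phi_{\ell_k}\cdots\Phi_{\ell_1}\hat U_A$ from these nodes in turn.
5. Output an orthonormal basis $U_{out}$ for the span of the results.

**Lemma 3.1** (Subspace Packing). Let $c,\Delta,\epsilon\in(0,1)$. Suppose that every $S\subseteq\mathcal J$ with $\mu(S)\ge a$ satisfies
$$\sigma_{r+1}(\Phi_S)<(1-\Delta)\sigma_r(\Phi_S),\qquad \omega(U_S,U_{\mathcal J})\ge3c,\qquad \mathrm{SD}(\hat U_S,U_S)\le c/2.$$
Take $k=2\lceil\Delta^{-1}\log(1/(c^2\epsilon))\rceil$. Under every attack, $U_{out}$ has at most $r\mathsf A(a)L^k$ columns and $\mathrm{SD}(U_{out},U_{\mathcal J})\le\epsilon$.

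The converse rests on one data set that has many equally good explanations.

**Lemma 3.2** (Decoys). Consider either model with $r=1$ and any $L=L(n)$. Fix $K$, $\varepsilon>0$ and $a<1/\beta$. Let $H_1,\dots,H_K\subseteq[L]$ satisfy $\mu(H_i\cap H_j)\le a$ for $i\ne j$. Let $u_1,\dots,u_K$ be i.i.d. uniform on $\{\pm n^{-1/2}\}^n$.

For large $n$, these vectors can be coupled with data for all $L$ nodes so that the following holds for every $i$. The joint law of $u_i$ and the data of $H_i$ is within total variation $\varepsilon$ of the attack-free model with signal $u_i$.

### B. Main result

**Theorem 3.3.** Consider Model P or Model A with $L$ fixed, under Assumption 1.

1. Let $1/\beta<a\le\alpha$ and $\epsilon\in(0,1)$. There are $c,k,C$, depending only on $a,\gamma,\theta_r,\epsilon$, for which Algorithm 1 with $T_{pow}=C\log n$ outputs at most $r\mathsf A(a)L^k$ columns. With probability $1-o(1)$, under every omniscient attack,
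$$\mathrm{SD}(U_{out},U_{\mathcal J})\le\epsilon.$$
2. Take any protocol, with unlimited communication and computation, that outputs at most $d$ columns, for a fixed $d$. There are $U^*$, $\mathcal J$ and an omniscient attack for which
$$\mathbb E\|U_{out}^\top u_r^*\|^2\le\frac{d}{\mathsf A(1/\beta)}+o(1).$$

**Corollary 3.4** (Threshold). Let $n\to\infty$ with $L$ fixed. The constants $C,k$ below do not depend on $L$.

1. If $(1-\tau)^2\beta>1$, then for each $\epsilon>0$, dimension $CrL^k$ suffices for
$$\mathrm{SD}(U_{out},U^*)\le\sqrt{1-\rho_r^2(\alpha)}+\epsilon$$
with probability $1-o(1)$. There is also an $r$-column estimate whose expected squared overlap with each $u_j^*$ is at least $L^{-k}/C$.
2. If $(1-\tau)^2\beta<1$ and $L$ is large, every $d$-column estimate has worst-case expected squared overlap at most $de^{-L/C}+o(1)$ with $u_r^*$.

*Proof.* Apply Theorem 3.3 and Claim 2.2. For part 1, take $a\in(1/\beta,\alpha^2)$, and use Claim 2.1 with the triangle inequality. A uniformly random $r$-dimensional subspace of a $d$-dimensional output keeps a fraction $r/d$ of each squared overlap in expectation. ∎

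### C. Discussion

For PCA the critical sample size is
$$q=\frac{n}{(1-\tau)^2\theta_r^2}.$$
At $\tau=0.4$, the value used in [1], the effective sample size is $0.36q$. The oracle has $0.6q$, and the two-for-one rule would give $0.2q$.

For fixed $L$, as assumed in [1], each node sends $O(nr\log n)$ numbers. The hidden constant is exponential in $L$.

**Remark 3.5** (Accurate $r$-column estimates). Let $\tau<1/2$, $a=1-2\tau>1/\beta$ and $\arccos\rho_r(a)<\phi<\pi/6$. Run Algorithm 1 with $2c=\cos2\phi$ and $k=0$. With probability $1-o(1)$, the set $\mathcal J$ is consistent and $\mathcal F$ has one member. The triangle inequality for angles then gives $\mathrm{SD}(U_{out},U^*)\le3\phi$. In Model P, error $\epsilon$ therefore needs only $q\ge C(1+\theta_r)n/((1-2\tau)\theta_r^2\epsilon^2)$. Subspace Median is far cheaper to run, but its sample bound has a factor $L$.

## IV. WEAK RECOVERY WITH MANY NODES

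This section concerns Model A. Each node sends its whole symmetric matrix, and $\Phi_\ell$ now denotes the matrix received.

### A. Proposed estimator

Define the *Wick product* $N(b_1\otimes\dots\otimes b_t)$ as follows. In $\Phi(b_1)\cdots\Phi(b_t)$, choose any set of disjoint adjacent pairs, possibly empty. Replace each chosen pair by $-\langle b_i,b_{i+1}\rangle$, and sum over all choices. Extend $N$ linearly to tensors. Separating the terms in which the middle pair is chosen gives
$$N(b^{\otimes t})N(b'^{\otimes t})=N(b^{\otimes t}\otimes b'^{\otimes t})+\langle b,b'\rangle N(b^{\otimes(t-1)})N(b'^{\otimes(t-1)}).\tag{1}$$
Also $N(b^{\otimes t})=|b|^tP_t(\Phi(b)/|b|)$, where $P_t$ is the Chebyshev polynomial with $P_t(z+1/z)=z^t+z^{t-2}+\dots+z^{-t}$.

Suppose that $\alpha\theta>1$. Choose constants in the following order:

- $\zeta\in(0,1)$ with $\zeta\alpha\theta>1$, and $c_0=(1-\zeta)/2$;
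- $k$ with $(k+1)\zeta^{k/2}\le c_0^2/8$, and $C_1=(2k+3)(1+(2k+3)\theta)^{2k}$;
- $\eta>0$ with $\zeta\theta(\alpha-\eta)>1$ and $7^kC_1(k+1)\sqrt\eta\le c_0^2/8$.

Let $v(b)$ be a top unit eigenvector of $\Phi(b)$, and let $v_A=v(1_A)$. Let $\mathcal B_A$ be the set of $b\ge0$ supported on $A$ with $|b|^2\le\zeta$ and $\theta\langle b,1\rangle\ge1$.

A set $A$ with $\mu(A)\ge\alpha$ is *$m$-plausible* if it has two properties.

- **(P1)** $\|N(T)\|\le C_1|T|$ for all $T\in E^{\otimes t}$, all $t\le2k$, and all subspaces $E\subseteq\mathbb R^A$ of dimension at most $m$.
- **(P2)** For all $b,b'\in\mathcal B_A$, we have $|v(b)^\top v(b')|\ge c_0$. Moreover, $N(b^{\otimes k})$ has eigenvalue at least $1/2$ on $v(b)$, and norm at most $c_0^2/4$ on $v(b)^\perp$.

**Lemma 4.1.** For fixed $m$ and $L=o(n)$, the set $\mathcal J$ is $m$-plausible with probability $1-o(1)$.

**Lemma 4.2** (Key lemma). There are $m,K_0$, depending only on $\alpha,\theta$, such that the following holds for all $n,L$ and all symmetric $\Phi_1,\dots,\Phi_L$. A family of $m$-plausible sets in which distinct members satisfy $|v_A^\top v_{A'}|\le\eta$ has at most $K_0$ members.

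**Algorithm 2.** Choose a maximal family as in Lemma 4.2. Output $\hat u=v_A$ for a uniformly random member $A$, or any unit vector if the family is empty.

### B. Guarantee

**Theorem 4.3** (Weak recovery threshold). Consider Model A under Assumption 1, with $u^*$ uniform on the sphere.

1. Let $(1-\tau)^2\beta>1$ and $L=o(n)$. There is $c=c(\tau,\beta)>0$ such that Algorithm 2 satisfies $\mathbb E(\hat u^\top v_{\mathcal J})^2\ge c-o(1)$ under every omniscient attack. Under every data-driven attack,
$$\mathbb E(\hat u^\top u^*)^2\ge c-o(1).$$
2. Let $(1-\tau)^2\beta<1$ and $L\to\infty$. For every protocol that outputs a unit vector $\hat u$, there are $\mathcal J$ and a data-driven attack with $\mathbb E(\hat u^\top u^*)^2\to0$.

## V. PROOFS

### A. Proof of Lemma 3.1

Shrinking each member of $\mathcal F$ to size $h$ shows that $\#\mathcal F\le\mathsf A(a)$. This gives the dimension bound.

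The hypotheses make $\mathcal J$ consistent. By maximality, some $A\in\mathcal F$ has $\mu(S)\ge a$ for $S=A\cap\mathcal J$. Since $A$ is consistent and $S$ is good, $\omega(\hat U_A,U_S)\ge c$.

One multiplication by $\Phi_S$ shrinks the tangent of the largest principal angle to $U_S$ by a factor $1-\Delta$. So the span of $\Phi_S^{k/2}\hat U_A$ is within $c\epsilon$ of $U_S$, and has $\omega\ge2c$ with $U_{\mathcal J}$. Likewise, the span of $\Phi_{\mathcal J}^{k/2}\Phi_S^{k/2}\hat U_A$ is within $\epsilon$ of $U_{\mathcal J}$.

This last matrix is a linear combination of products from step 4 that involve only good nodes. Those products are returned correctly. ∎

### B. Two pooled estimates are correlated

In Model A, write $G(b)=L^{-1/2}\sum_\ell b_\ell G_\ell$.

**Lemma 5.1.**

1. In Model P with $L$ fixed, let $S\subseteq\mathcal J$ and $\mu(S)\ge a>1/\beta$. Then $\omega(U_S,U_{\mathcal J})\ge\rho_r^2(a)-o(1)$.
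2. Fix $s>|b|$, $s'>|b'|$ and $\langle b,b'\rangle\ge0$. The top eigenvectors $v,v'$ of $suu^\top+G(b)$ and $s'uu^\top+G(b')$ satisfy $|v^\top v'|\ge|u^\top v|\,|u^\top v'|-o(1)$.

*Proof.* For part 1, take $U^*$ to be the first $r$ coordinate vectors. Split the pooled data of $S$ into its first $r$ rows $Y_S$ and the remaining rows $Z_S$. An outlier eigenvector $(x,y)$ satisfies
$$y=R_SZ_SY_S^\top x/n+o(1),\qquad R_S=(\lambda-Z_SZ_S^\top/n)^{-1}.$$
Here $\lambda$ is the limit of the eigenvalue in this scaling. With high probability $R_S$ is bounded and positive definite.

Let $(x',y')$ be an outlier eigenvector for $\mathcal J$. Since $Y$ is independent of $Z$, concentration of Gaussian quadratic forms gives
$$y^\top y'=t\,x^\top(I+\Theta)x'+o(1),\qquad t=n^{-2}\,\mathrm{tr}(Z_SZ_S^\top R_S\cdot R_{\mathcal J}).$$
Both factors in the trace are positive semidefinite, so $t\ge0$. Also, $t$ depends on the two eigenvectors only through their spike values. Claim 2.1 now gives
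$$U_S^\top U_{\mathcal J}=(U_S^\top U^*)\,\Xi\,(U^{*\top}U_{\mathcal J})+o(1)$$
for a diagonal $\Xi\succeq I$. This proves part 1.

For part 2, take $u=e_1$. Now $y=xRw+o(1)$, where $w$ is the first noise column below the diagonal and $R\succ0$ is the resolvent of the remaining minor. Then $w^\top RR'w'=\langle b,b'\rangle\,\mathrm{tr}(RR')/n+o(1)\ge-o(1)$. ∎

### C. Proof of Lemma 3.2

It suffices to work along a subsequence on which $\mu$ of every intersection of the $H_j$ converges. We also write $\mu$ for the limits.

Let $Z$ be the noise of all the nodes, and let $M_j$ be the $j$th signal.

- In Model P, $Z$ is an $n\times q$ standard Gaussian matrix and $M_j=\sqrt\theta\,u_jg_j^\top$. The independent vectors $g_j$ are standard Gaussian on the columns of $H_j$ and zero elsewhere.
- In Model A, $Z=(\sqrt LG_\ell)_\ell$. The signal $M_j$ equals $\theta u_ju_j^\top$ at the nodes of $H_j$ and zero elsewhere.

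The data will be $Z+\sum_jM_j$. For a given $i$, put $M=\sum_{j\ne i}M_j$, and let $X$ be the restriction of $Z+M$ to $H_i$.

We will tilt the law of $Z$ by one bounded density so that, for every $i$, $X$ is within total variation $\varepsilon$ of pure noise. This suffices, because $X$ remains independent of $(u_i,M_i)$. All expectations below are untilted.

*Step 1: cycle counts.* For $S\subseteq[L]$ and $t\ge1$, define, in Models P and A respectively,
$$C_{S,t}(Z)=n^{-t}\sum\prod_{s=1}^tZ_{x_sy_s}Z_{x_{s+1}y_s},\qquad C_{S,t}(Z)=\sum\prod_{s=1}^t\Big(\frac1L\sum_{\ell\in S}Z_\ell\Big)_{x_sx_{s+1}}.$$
The sums run over distinct rows $x_1,\dots,x_t$, with $x_{t+1}=x_1$, and over distinct columns $y_1,\dots,y_t$ held by $S$. When the product is a square ($t=1$ in P, $t=2$ in A), subtract its pure-noise mean.

These counts are asymptotically jointly Gaussian. To see this, expand a joint moment. A cycle with $\nu$ vertices has weight of order $n^{-\nu/2}$. A term vanishes unless every edge of every cycle is shared with another cycle, so each vertex lies on at least two cycles. Only terms in which each vertex lies on exactly two cycles survive in the limit. In those terms the cycles coincide in pairs, which is Wick's formula.

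The limiting covariance of $C_{S,t}$ and $C_{S',t'}$ is $2t(\gamma\mu(S\cap S'))^t$ if $t=t'$, and zero otherwise. For a large integer $m$, put
$$T_S=\sum_{t\le m}\frac{\theta^t}{2t}C_{S,t},\qquad F(S)=\sum_{t\le m}\frac{(\beta\mu(S))^t}{2t}.$$
The limiting covariance of $T_S$ and $T_{S'}$ is then $F(S\cap S')$. We also have
$$T_S(Z+M)=T_S(Z)+\sum_{j\ne i}F(S\cap H_j)+o(1).\tag{2}$$

To prove (2), expand each edge into noise and signal. Up to $o(1)$, the all-signal part of $C_{S,t}$ is the trace of a matrix power. It tends to $\sum_{j\ne i}(\theta\gamma\mu(S\cap H_j))^t$, because the signals are asymptotically orthogonal.

In a mixed term, the $e$ noise edges form $p\ge1$ disjoint paths. There are $O(n^{e+p})$ such orthogonal noise monomials. Scaled to unit variance, each has coefficient $O(n^{-e/2-p})$, up to logarithmic factors and with high probability over $M$. Their total conditional variance therefore tends to zero.

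*Step 2: the tilt.* Write $H_I=\bigcap_{j\in I}H_j$, and define
$$V=\sum_{\#I\ge2}(-1)^{\#I}T_{H_I},\qquad V_i=\sum_{j\ne i}T_{H_i\cap H_j}.$$
Given the noise on $H_i$, the conditional mean of $T_S$ is $T_{S\cap H_i}$. Pairing $I$ with $I\cup\{i\}$ shows that the conditional mean of $V$ is $V_i$.

Let $\varsigma^2$ be the limiting variance of $V$. That of $V_i$ is
$$\sigma^2=\sum_{j,j'\ne i}F(H_i\cap H_j\cap H_{j'}).$$
By (2), $V_i(X)=V_i(Z)+\sigma^2+o(1)$.

We tilt $Z$ by a density proportional to $\varphi(V(Z))$, where $\varphi(x)=\min(e^{-x-\varsigma^2/2},B)$. This does not depend on $i$. Let $\bar\varphi$ be the convolution of $\varphi$ with $\mathcal N(0,\varsigma^2-\sigma^2)$.

Resample the noise outside $H_i$ to get a copy $V'$ of $V$. The variables $V_i$, $V-V_i$ and $V'-V_i$ are uncorrelated. By Step 1, applied with the resampled nodes added, they are asymptotically independent Gaussians. Hence
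$$\mathbb E\big(\mathbb E[\varphi(V)\mid Z_{H_i}]-\bar\varphi(V_i)\big)^2=\mathbb E\big[(\varphi(V)-\bar\varphi(V_i))(\varphi(V')-\bar\varphi(V_i))\big]\to0.\tag{3}$$

*Step 3: a second moment.* Let $U$ have columns $u_j$, $j\ne i$. In Model P, let $\Gamma$ have columns $g_j$, $j\ne i$, restricted to $H_i$. Choose $\kappa\in(a\beta,1)$. Let $\mathcal E$ be the event that $\|U\|^2\le\kappa^{-1/2}$ and, in Model P, that $\theta^2\|\Gamma\|^2\le\kappa n$. It has probability $1-o(1)$.

Write $\mathbb E_0$ for expectation under pure noise on $H_i$. Let $\Lambda$ be the density of the measure $\Pr(X\in\cdot\,,\mathcal E)$ relative to pure noise. With primes denoting an independent copy of the signals, $\mathbb E_0\Lambda^2=\mathbb E[1_{\mathcal E}1_{\mathcal E'}e^Y]$. In the two models,
$$Y=\theta\sum_{j,j'}(u_j^\top u'_{j'})(\Gamma^\top\Gamma')_{jj'},\qquad Y=\frac{n\beta}2\sum_{j,j'}\mu_{jj'}(u_j^\top u'_{j'})^2,$$
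where $\mu_{jj'}=\mu(H_i\cap H_j\cap H_{j'})\le a$.

Take $\nu>1$ with $\nu^2\sqrt\kappa<1$. After integrating out $\Gamma'$ in Model P, both models give
$$\mathbb E[1_{\mathcal E}e^{\nu Y}]\le\mathbb E\Big[1_{\mathcal E}\prod_{j'}e^{\nu^2\kappa n\|U^\top u'_{j'}\|^2/2}\Big]\le(1-\nu^2\sqrt\kappa)^{-K^2/2}.$$
The last step uses $e^{\|x\|^2/2}=\mathbb Ee^{x^\top\xi}$ for standard Gaussian $\xi$, and $\cosh x\le e^{x^2/2}$.

We therefore have uniform integrability. The variables $\sqrt n\,u_j^\top u'_{j'}$ and $(\Gamma^\top\Gamma')_{jj'}/\sqrt n$ converge to independent centered Gaussians, with variances $1$ and $\gamma\mu_{jj'}$. In both models,
$$\mathbb E_0\Lambda^2\to\prod_{j,j'\ne i}(1-\beta\mu_{jj'})^{-1/2}=e^{\sigma_\infty^2},\qquad\sigma_\infty^2:=\lim_{m\to\infty}\sigma^2.$$

*Step 4: cancellation.* Let $\psi(x)=\min(e^{x-\sigma^2/2},B)$ and $\xi\sim\mathcal N(0,\sigma^2)$. By Steps 2 and 3,
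$$\mathbb E_0(\Lambda-\psi(V_i))^2\to e^{\sigma_\infty^2}-2\mathbb E\psi(\xi+\sigma^2)+\mathbb E\psi(\xi)^2.$$
As $B\to\infty$, the right side tends to $e^{\sigma_\infty^2}-e^{\sigma^2}$. Also $\bar\varphi(x-\sigma^2)$ increases to $e^{-x+\sigma^2/2}$, so $\psi(x)\bar\varphi(x-\sigma^2)$ increases to 1. By Cauchy–Schwarz,
$$\limsup_{B\to\infty}\limsup_{n\to\infty}\mathbb E_0\big|\Lambda\bar\varphi(V_i-\sigma^2)-1\big|\le e^{3\sigma^2/2}\big(e^{\sigma_\infty^2}-e^{\sigma^2}\big)^{1/2}.\tag{4}$$
This bound tends to zero as $m\to\infty$.

Finally, (2) and (3) give, uniformly over $|f|\le1$,
$$\mathbb E[\varphi(V(Z))f(X)]=\mathbb E_0[\Lambda\bar\varphi(V_i-\sigma^2)f]+o(1).$$
Choose $m$, then $B$, then $n$ large. By (4), the right side is arbitrarily close to $\mathbb E_0f$ for every $i$. Taking $f=1$ shows that the normalizing constant of the tilt is arbitrarily close to 1. ∎

### D. Proof of Theorem 3.3

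*Part 1.* There are finitely many $S\subseteq\mathcal J$. For those with $\mu(S)\in[a,1]$, Claim 2.1 and compactness give a relative gap $\Delta(a,\gamma,\theta_r)>0$. Lemma 5.1 gives the second hypothesis of Lemma 3.1 with $c=\rho_r^2(a)/4$. The power method on $S$ involves no bad node, so $C\log n$ steps give $\mathrm{SD}(\hat U_S,U_S)=o(1)$ [21]. Apply Lemma 3.1.

*Part 2.* Fix $u_1^*,\dots,u_{r-1}^*$ to be coordinate vectors, and let the bad nodes generate those coordinates honestly. This reduces the problem to $r=1$.

Take $K=\mathsf A(1/\beta)$ sets $H_i$ as in the definition of $\mathsf A$. Run the protocol on the data of Lemma 3.2, with every node following it. Then
$$\sum_i\mathbb E\|U_{out}^\top u_i\|^2\le d\,\mathbb E\Big\|\sum_iu_iu_i^\top\Big\|=d+o(1).$$
Choose $i$ whose term is at most $d/K+o(1)$.

Let $\mathcal J=H_i$, and let $u^*$ be uniform on the cube. The bad nodes draw fake data from its conditional law in Lemma 3.2, given $u_i=u^*$ and the good data. They then follow the protocol. This experiment is within total variation $\varepsilon$ of the previous one. Some value of $u^*$ is at least as bad as the average, and $\varepsilon$ is arbitrary. ∎

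### E. Proof of Lemma 4.1

We use two published facts. The norm of a fixed polynomial in independent GOE matrices converges to its norm in free semicircular variables [19]. In those variables, the Wick product of a tensor $T$ of order $t$ has norm at most $(t+1)|T|$; this is the Haagerup–Bożejko inequality [20].

Let $N^G$ be the Wick product formed from $G(b)$ instead of $\Phi(b)$. Fix an orthonormal frame in $\mathbb R^{\mathcal J}$ of size $\min(\max(m,2),\#\mathcal J)$. Its images under $G(\cdot)$ are independent GOE matrices. With probability $1-o(1)$, two statements hold over the span of the frame.

(i) $\|N^G(T)\|\le(2k+2)|T|$ for all tensors of order at most $2k$.

(ii) The conclusions of (P2) hold, with a fixed margin, for $su^*u^{*\top}+G(b)$ and $s'u^*u^{*\top}+G(b')$. Here $s,s'\in[1,\theta]$, $|b|^2,|b'|^2\le\zeta$ and $\langle b,b'\rangle\ge0$.

For (ii), Claim 2.1 shows that $|b|^kP_k(\cdot/|b|)$ is at least $1-o(1)$ at the outlier. On the bulk its modulus is at most $(k+1)\zeta^{k/2}+o(1)$. Lemma 5.1 gives overlap at least $1-\zeta-o(1)$. Uniformity in (i) and (ii) follows from compactness and the uniform spectral gap.

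Both statements survive a small constant perturbation of the matrices in operator norm, with a smaller margin and with $2k+3$ in (i). By Gaussian isoperimetry, the weakened statements fail with probability at most $e^{-cn}$. Frames have a fine net of size $e^{O(L)}$. A net argument also gives $\sup_{|b|=1}\|G(b)\|=O(1)$. Since $L=o(n)$, the statements hold for all frames at once.

On good nodes, $\Phi(b)=G(b)+\theta\langle b,1\rangle u^*u^{*\top}$. So (P2) follows.

For (P1), expand each factor of $N$ in this way. Each term consists of spikes separated by runs of the form $N^G(\cdot)$. A term with $j\ge1$ spikes is a tensor product of Hilbert space maps applied to $T$. Of these, $j$ are $b\mapsto\theta\langle b,1\rangle$. The other $j+1$ have the form $N^G(\cdot)u^*$, $u^{*\top}N^G(\cdot)u^*$ or $u^{*\top}N^G(\cdot)$. The term thus has norm at most $\theta^j(2k+3)^{j+1}|T|$, and (i) gives the same bound for $j=0$. Summing gives (P1). ∎

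### F. Proof of Lemma 4.2

We will choose $K$ large, depending only on $\alpha,\theta$, and set $m=2^K$. By Ramsey's theorem, a family with more than some $K_0(K)$ members contains $A_1,\dots,A_K$ whose pairwise intersections have the same $\mu$ up to $1/K$. We show that this is impossible.

Write $v_i=v_{A_i}$. Below, $\mathbb E$ averages over independent uniform indices in $[K]$. The symbol $o(1)$ denotes a bounded quantity whose mean absolute value tends to zero as $K\to\infty$, uniformly in $n$, $L$ and the matrices.

For vectors $f,\chi_j$ in a Hilbert space, choosing signs and applying Cauchy–Schwarz gives
$$\mathbb E_j|\langle f,\chi_j\rangle|\le|f|\,\big(\mathbb E_{j,j'}|\langle\chi_j,\chi_{j'}\rangle|\big)^{1/2}.\tag{5}$$

*Step 1: weights.* Define
$$p=\mathbb E_j1_{A_j},\quad\Omega=\{\ell:p_\ell\ge\eta\},\quad w_j=1_{A_j\cap\Omega}/p,\quad b_j=\zeta pw_j,\quad b_{ij}=\zeta pw_iw_j,$$
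with $w_j=0$ outside $\Omega$. These vectors are constant on the at most $2^K$ cells cut out by the $A_j$, so (P1) applies to tensors built from them. Their entries are at most $1/\eta$.

The vectors $1_{A_j}-p$ have pairwise inner products $O(1/K)$. By (5), for bounded $f$ not depending on $j$,
$$\langle f,w_j\rangle=\langle f,1_\Omega\rangle+o(1).\tag{6}$$
Since $pw_j^2=w_j$, we get
$$|b_{ij}|^2=\zeta^2\langle w_i,w_j\rangle\le\zeta^2+o(1),\qquad\theta\langle b_{ij},1\rangle\ge\zeta\theta(\alpha-\eta)-o(1).$$
So $b_{ij}\in\mathcal B_{A_i}\cap\mathcal B_{A_j}$ for all but a vanishing fraction of pairs. This is where $\alpha\theta>1$ is needed.

For $0\le t\le k$, let $X_t(b)$ be the $n\times K$ matrix whose $i$th column is $K^{-1/2}N((bw_i)^{\otimes t})v_i$. Put
$$\delta_t=\max\big(\mathbb E\|X_t(b_j)\|,\ \mathbb E\|X_t(b_{jj'})\|\big).$$
Near-orthogonality of the $v_i$ gives $\delta_0\le\sqrt\eta+o(1)$.

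*Step 2: $\delta_k$ is large.* Note that $\zeta1_{A_i}\in\mathcal B_{A_i}$. For a typical pair, (P2) shows that $v(b_{ij})$ has overlap at least $c_0$ with both $v_i$ and $v_j$. Hence $|v_j^\top N(b_{ij}^{\otimes k})v_i|\ge c_0^2/2-c_0^2/4$. Testing $X_k(b_j)$ against $v_j$ gives
$$\delta_k\ge c_0^2/4-o(1).\tag{7}$$

*Step 3: $X_t(b_j)$ depends little on $j$.* Let $t\ge1$ and $b,b'\in\{b_j,b_{jj'}\}$. By (1), the $(i,i')$ entry of $KX_t(b)^\top X_t(b')$ is
$$v_i^\top N(T)v_{i'}+\langle bw_i,b'w_{i'}\rangle\big(KX_{t-1}(b)^\top X_{t-1}(b')\big)_{ii'},$$
where $T=(bw_i)^{\otimes t}\otimes(b'w_{i'})^{\otimes t}$. By (6), the coefficient is $\langle b,b'\rangle+o(1)$.

We claim that the first term is the same, up to $o(1)$, for all four choices of $(b,b')$. Let $T_0$ be the tensor for $b=b'=b_j$. Then $T-T_0$ is the entrywise product $T_0\chi_{j'}$. Here $\chi_{j'}$ is a tensor product of factors $w_{j'}$ and $1_\Omega$, minus $1_\Omega^{\otimes2t}$. By (6), $\langle\chi_{j'},\chi_{j''}\rangle=o(1)$.

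Both $T$ and $T_0$ are supported on $A_j$. By (P1) for $A_j$, the functional $v_i^\top N(\cdot)v_{i'}$ on cell-constant tensors supported there equals $\langle f,\cdot\rangle$. The tensor $f$ satisfies $|f|\le C_1$ and does not depend on $j'$. Since $T_0$ has bounded entries, (5) applied to $fT_0$ proves the claim.

Now expand the Gram matrix of $X_t(b_{jj'})-X_t(b_j)$. The four first terms cancel, up to $o(1)$ in Frobenius norm. Since $|\langle b,b'\rangle|\le1+o(1)$,
$$\|X_t(b_{jj'})-X_t(b_j)\|\le\|X_{t-1}(b_{jj'})\|+\|X_{t-1}(b_j)\|+o(1).\tag{8}$$
Because $b_{jj'}=b_{j'j}$, we get $\mathbb E\|X_t(b_j)-X_t(b_{j'})\|\le4\delta_{t-1}+o(1)$. With $\bar X_t=\mathbb E_jX_t(b_j)$, Jensen's inequality and (8) give
$$\delta_t\le\|\bar X_t\|+6\delta_{t-1}+o(1).\tag{9}$$

*Step 4: $\bar X_t$ is small.* We have $b_jw_i=b_iw_j$, and (6) gives $|\mathbb E_jw_j^{\otimes t}-1_\Omega^{\otimes t}|=o(1)$. By (P1) for $A_i$, the $i$th column of $\sqrt K\bar X_t$ is $N(b_i^{\otimes t})v_i+o(1)$.

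Replacing $b_i$ by $\zeta1_{A_i}$ changes this column by at most $C_1k|1_{A_i\setminus\Omega}|$. Also $\mathbb E|1_{A_i\setminus\Omega}|^2\le\eta$. After the replacement, the column is a polynomial in $\Phi_{A_i}$ applied to its eigenvector $v_i$. It is therefore $v_i$ times a scalar of modulus at most $C_1$. Thus
$$\|\bar X_t\|\le C_1(k+1)\sqrt\eta+o(1).$$

Iterating (9) gives $\delta_k\le7^kC_1(k+1)\sqrt\eta+o(1)\le c_0^2/8+o(1)$. For large $K$ this contradicts (7). ∎

### G. Proof of Theorem 4.3

Given the good data, $u^*$ has density proportional to $\exp(n\theta\,u^\top\Phi_{\mathcal J}u/2)$. This density is unchanged by flipping the component along any eigenvector of $\Phi_{\mathcal J}$. So $\mathbb E[u^*u^{*\top}\mid\text{good data}]$ is diagonal in the eigenbasis.

Under a data-driven attack, $\hat u$ and $u^*$ are conditionally independent given the good data. By Claim 2.1,
$$\mathbb E(\hat u^\top u^*)^2=\Big(1-\frac1{\mu(\mathcal J)\beta}\Big)_+\mathbb E(\hat u^\top v_{\mathcal J})^2+o(1).\tag{10}$$

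*Part 1.* By Lemma 4.1, $\mathcal J$ is plausible with probability $1-o(1)$. On that event, maximality gives a member $A$ with $|v_A^\top v_{\mathcal J}|>\eta$, whatever the attack. Lemma 4.2 then gives $\mathbb E(\hat u^\top v_{\mathcal J})^2\ge\eta^2/K_0-o(1)$. Apply (10).

*Part 2.* If $\alpha\beta\le1$, take $\#\mathcal J=h$ and use (10). Otherwise fix $K$ and $a\in(\alpha^2,1/\beta)$, so that $a<\alpha$. For large $L$, Claim 2.2 gives $h$-sets $H_1,\dots,H_K$ whose pairwise intersections have $\mu<a$. Apply Lemma 3.2, along a subsequence as in its proof.

The vectors $v_{H_i}$ are asymptotically orthogonal. Indeed, before the tilt, $u_i$ is strictly the strongest spike of $\Phi_{H_i}$. Claim 2.1 and the eigenvalue equation give $v_{H_i}=c_iR_iu_i+o(1)$. Here $c_i$ is bounded, and $R_i$ is a bounded resolvent of the noise. Since the signals are independent of each other and of the noise, $u_i^\top R_iR_ju_j\to0$ for $i\ne j$. The tilt has bounded density, so this persists.

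Hence $\sum_i\mathbb E(\hat u^\top v_{H_i})^2\le1+o(1)$ for any protocol. This remains true after a common uniform rotation of all the data, which makes each $u_i$ uniform on the sphere. Choose $i$ whose term is at most $1/K+o(1)$, and let $\mathcal J=H_i$.

The bad nodes draw their matrices from the conditional law given the good matrices alone, and then follow the protocol. This attack is data-driven, and it reproduces the law of the data up to $\varepsilon$. By (10), $\mathbb E(\hat u^\top u^*)^2\le1/K+\varepsilon+o(1)$. Both $K$ and $\varepsilon$ are arbitrary. ∎

## VI. CONCLUSIONS

In spiked Gaussian models, Byzantine nodes move the threshold for subspace estimation to $(1-\tau)^2\beta=1$. The square appears because the attacker can build many explanations of the data, and two typical explanations share a fraction $(1-\tau)^2$ of the nodes.

We have not treated the critical point itself. We have proved an $L$-independent overlap with $U^*$ all the way to the threshold only for Model A with data-driven attacks. That result does not cover Model P, or attackers who know $U^*$ or hold genuine samples of their own. In those cases Corollary 3.4 gives overlap $L^{-O(1)}$. It is also open whether the threshold can be reached at a cost polynomial in $L$.

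## REFERENCES

[1] A. P. Singh and N. Vaswani, "Byzantine-resilient federated principal subspace estimation," *IEEE ISIT*, 2024. Longer version: arXiv:2309.14512.

[2] V. Charisopoulos and A. Damle, "Communication-efficient distributed eigenspace estimation with arbitrary node failures," arXiv:2206.00127, 2022.

[3] S. Minsker, "Geometric median and robust estimation in Banach spaces," *Bernoulli*, 2015.

[4] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, 2005.

[5] A. Bloemendal, A. Knowles, H.-T. Yau, and J. Yin, "On the principal components of sample covariance matrices," *Probab. Theory Related Fields*, 2016.

[6] F. Benaych-Georges and R. R. Nadakuditi, "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices," *Adv. Math.*, 2011.

[7] N. Noiry, "Spectral measures of spiked random matrices," *J. Theoret. Probab.*, 2021.

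[8] A. Onatski, M. Moreira, and M. Hallin, "Asymptotic power of sphericity tests for high-dimensional data," *Ann. Statist.*, 2013.

[9] A. Perry, A. Wein, A. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, 2018.

[10] J. Ding, T. d'Orsi, Y. Hua, and D. Steurer, "Reaching Kesten-Stigum threshold in the stochastic block model under node corruptions," arXiv:2305.10227, 2023.

[11] M. Ivkov and T. Schramm, "Easy, robust approximate message passing for planted spike models," arXiv:2606.00500, 2026.

[12] A. Moitra, W. Perry, and A. Wein, "How robust are reconstruction thresholds for community detection?" *STOC*, 2016.

[13] M. Qiao and G. Valiant, "Learning discrete distributions from untrusted batches," *ITCS*, 2018.

[14] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," *STOC*, 2017.

[15] J. Steinhardt, "Does robustness imply tractability? A lower bound for planted clique in the semi-random model," preprint, 2017.

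[16] S. M. Johnson, "A new upper bound for error-correcting codes," *IRE Trans. Inform. Theory*, 1962.

[17] S. Janson, "Random regular graphs: Asymptotic distributions and contiguity," *Combin. Probab. Comput.*, 1995.

[18] D. Banerjee and Z. Ma, "Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models," preprint, 2018.

[19] H. Schultz, "Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases," *Probab. Theory Related Fields*, 2005.

[20] P. Biane and R. Speicher, "Stochastic calculus with respect to free Brownian motion and analysis on Wigner space," *Probab. Theory Related Fields*, 1998.

[21] M. Hardt and E. Price, "The noisy power method: A meta algorithm with applications," *NeurIPS*, 2014.
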